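# Late Corrections in the Rumor Propagation Graphon Game: A Universal Threshold for Mild Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract.*** In this paper, we ask whether a regulator can make a late correction spread in the SKIR graphon game of Liu and Dayanıklı. The truth starts from a vanishing fraction $\varepsilon$ of the population, while the rumor is established and supercritical. We assume a graphon bounded below, one common forgetting rate, no terminal cost, and a constant reward $\lambda_{\mathbf K}$ and penalty $1-\lambda_{\mathbf I}$. As the penalty tends to zero, the answer is decided by the product $\lambda_{\mathbf K}(1-\lambda_{\mathbf I})$, and the critical value is $8$ whatever the network and the rates. Below it, the truth reaches a fraction $O(\varepsilon)$ in every Nash equilibrium. Above it, on long horizons and with a high enough cap on communication rates, the truth reaches a positive fraction in one equilibrium and $O(\varepsilon)$ in another. For a fixed product $\kappa>8$ and a cap large in terms of $\kappa$, the normalized value of uninformed agents has exactly three limits: $0$ and the two roots of $\kappa\theta(1-\theta)=2$.

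## I. Introduction

Corrections usually start later than the rumors they answer. The SKIR model [1] describes this competition by adding truth-tellers to the classical rumor dynamics. Liu and Dayanıklı [2] turned it into a finite state graphon game in the sense of [3], in which agents choose how much to communicate. They proved existence of equilibria on short horizons, and compared numerically a reward for the truth with a penalty on the rumor. Their sequel [4] adds optimizing regulators, again with short-horizon existence.

We ask which policies let the truth spread when it arrives late. The outcome then depends on how many agents the rumor leaves uninformed. An uninformed agent who expects a rewarded truth wave avoids the rumor in order to be available for that wave. If many agents do so, they preserve the audience that the wave needs. We determine when this expectation can fulfill itself.

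Several known results are close to this question. Newman [5] studied a second pathogen spreading among the survivors of a first, without strategic behavior. For a single disease in a homogeneous population, Schnyder et al. [6] found that the equilibrium overshoot past herd immunity is inversely proportional to a large infection cost. Our analysis of the rumor wave is a network counterpart of their law, with an endogenous cost. McAdams, Song and Zou [7] obtained multiple equilibrium epidemics from benefits of activity that increase with the activity of others. Here the running costs do not depend on others at all. For finite state mean field games, non-uniqueness is known under anti-monotone costs [8], and uniqueness with population-dependent rates is known under strongly monotone costs [9]. We know of no earlier threshold or multiplicity theorem for the SKIR game.

We make three contributions, under the assumptions in the abstract. First, we show that mild penalties and rewards are complements, with the sharp asymptotic threshold $\lambda_{\mathbf K}(1-\lambda_{\mathbf I})=8$. Second, we construct equilibria on long horizons and show that above the threshold the policy does not determine the outcome. Third, we identify all limiting equilibrium values when the cap on communication is high.

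Section II recalls the model and Section III states the results. Section IV treats an example with coefficients from [2], and Section V concludes. The detailed proofs are in the Appendix.

## II. Model

**States.** An agent $x\in[0,1]$ is uninformed ($\mathbf S$), spreads the truth ($\mathbf K$), spreads the rumor ($\mathbf I$), or is uninterested ($\mathbf R$). We write $s,k,i$ for her probabilities of the first three states, and $\alpha_e(t,x)\in[0,\bar A]$ for her communication rate in state $e$.

**Transitions.** Let $w$ be a graphon and $Wf(x)=\int w(x,x')f(x')\,dx'$. The aggregates are
$$Z_{\mathbf K}=W(\alpha_{\mathbf K}k),\qquad Z_{\mathbf I}=W(\alpha_{\mathbf I}i).\tag{1}$$
We take one forgetting rate $\mu_{\mathbf K}=\mu_{\mathbf I}=\mu$ and choose the time unit so that $\mu=1$. This multiplies all costs by a constant and leaves the policy unchanged. The state $\mathbf R$ is absorbing, and
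$$\begin{aligned}
\partial_t s&=-\alpha_{\mathbf S}\beta_{\mathbf S}s\,(Z_{\mathbf K}+Z_{\mathbf I}),\\
\partial_t k&=(\alpha_{\mathbf S}\beta_{\mathbf S}s+\alpha_{\mathbf I}\beta_{\mathbf I}i)Z_{\mathbf K}-\alpha_{\mathbf K}\beta_{\mathbf K}kZ_{\mathbf I}-k,\\
\partial_t i&=(\alpha_{\mathbf S}\beta_{\mathbf S}s+\alpha_{\mathbf K}\beta_{\mathbf K}k)Z_{\mathbf I}-\alpha_{\mathbf I}\beta_{\mathbf I}iZ_{\mathbf K}-i.
\end{aligned}\tag{2}$$

### A. Graphon Game Model

Each agent minimizes the expected integral over $[0,T]$ of
$$\tfrac12(1-\alpha)^2+\tfrac12(\lambda_{\mathbf I}-\alpha)^2\mathbb 1_{\{e=\mathbf I\}}-\lambda_{\mathbf K}\mathbb 1_{\{e=\mathbf K\}}.$$
The terminal cost is zero. We abbreviate
$$\lambda=\lambda_{\mathbf K},\qquad \delta=\tfrac12(1-\lambda_{\mathbf I}),\qquad a=1-\delta .$$
The running cost in state $\mathbf I$ is then $(\alpha-a)^2+\delta^2$. The *natural control* is $a$ in state $\mathbf I$ and $1$ elsewhere.

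**Definition 2.1.** A measurable profile of Markov controls is a Nash equilibrium if no agent can lower her cost by another Markov control, the aggregates (1) being fixed.

### B. Late Corrections

The initial law is $p_0^x=(1-\varepsilon)\bar p^x+\varepsilon\mathbb 1_{\mathbf K}$, where $\bar p^x(\mathbf K)=0$ and $0<\varepsilon<1$. The *reach* of the truth is
$$\mathcal K=\int_0^T\!\!\int_0^1k(t,x)\,dx\,dt .$$
It is the fraction of the population that enters $\mathbf R$ from $\mathbf K$.

Let $Bf=\beta_{\mathbf S}Wf$, and let $r(s)$ be the spectral radius of $f\mapsto B(sf)$. Under natural controls, the reproduction numbers of the truth and the rumor are $r(s)$ and $a\,r(s)$.

## III. Main Theoretical Results

**Assumption 3.1.**

- (i) The functions $\beta_{\mathbf S},\beta_{\mathbf K},\beta_{\mathbf I}\ge0$ are measurable and bounded by $\bar\beta$. Also $0<b_-\le\beta_{\mathbf S}(x)w(x,x')\le b_+$ and $\bar A>1$.
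- (ii) The policy is constant, with $\lambda_{\mathbf K}\ge0$ and $\lambda_{\mathbf I}\in[\lambda_0,1]$ for a fixed $\lambda_0\in[0,1)$.
- (iii) $\inf_x\bar p^x(\mathbf S)>0$, $\int\bar p^x(\mathbf I)dx>0$, and $\frac{1+\lambda_0}{2}\,r(\bar p(\mathbf S))>1$.

This assumption is in force throughout. Put $q=b_+/b_-$, let $h_*$ be the positive root of $h=\bar A(1-e^{-h})$, and set
$$\pi_*=1-e^{-h_*/q}.$$
Then $\pi_*>\frac12$ if $\bar A>2q\log2$, and $\pi_*\to1$ as $\bar A\to\infty$.

We use the characterization of [2], with the control constraint made explicit. The value function satisfies $u(T)=0$, $u_{\mathbf R}=0$ and
$$\begin{aligned}
-\dot u_{\mathbf S}&=\min_\alpha\{\tfrac12(1-\alpha)^2+\alpha\beta_{\mathbf S}[Z_{\mathbf K}(u_{\mathbf K}-u_{\mathbf S})+Z_{\mathbf I}(u_{\mathbf I}-u_{\mathbf S})]\},\\
-\dot u_{\mathbf K}&=\min_\alpha\{\tfrac12(1-\alpha)^2+\alpha\beta_{\mathbf K}Z_{\mathbf I}(u_{\mathbf I}-u_{\mathbf K})\}-u_{\mathbf K}-\lambda,\\
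-\dot u_{\mathbf I}&=\min_\alpha\{(\alpha-a)^2+\alpha\beta_{\mathbf I}Z_{\mathbf K}(u_{\mathbf K}-u_{\mathbf I})\}-u_{\mathbf I}+\delta^2,
\end{aligned}\tag{3}$$
with minima over $[0,\bar A]$. The excess cost of any control is the expected integral of its excess in these strictly convex minimizations. Hence the equilibria are exactly the solutions of (1)–(3) that use the minimizers, up to changes of the controls that do not affect the state laws.

Below, $\varepsilon_0$ and $C_\lambda$ may depend on the policy, but not on $\varepsilon$, $T$ or the equilibrium. We call $(\varepsilon,T)$ *late and long* if $\varepsilon\le\varepsilon_0$ and $T\ge C_\lambda\log(1/\varepsilon)$.

**Theorem 3.2 (Threshold).** Fix $\eta\in(0,8)$. There are constants $\delta_0,\Lambda,c>0$, independent of the policy, with the following properties.

- (i) If $1-\lambda_{\mathbf I}\le\delta_0$ and $\lambda_{\mathbf K}(1-\lambda_{\mathbf I})\le8-\eta$, then every equilibrium, for every $\varepsilon$ and $T$, has $\mathcal K\le C_\lambda\varepsilon$.
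- (ii) If $\pi_*>\frac12$, $\lambda_{\mathbf K}\ge\Lambda$ and $\lambda_{\mathbf K}(1-\lambda_{\mathbf I})\ge8+\eta$, then for all late and long $(\varepsilon,T)$ there is an equilibrium with $\mathcal K\ge c$.
- (iii) If $1-\lambda_{\mathbf I}\le\delta_0$, then for every $\lambda_{\mathbf K}$ and all late and long $(\varepsilon,T)$ there is an equilibrium with $\mathcal K\le C_\lambda\varepsilon$.

Thus no reward works without a penalty, and a mild penalty does not work without a reward. Any positive penalty allowed by Assumption 3.1, combined with a large reward, makes success possible when $\pi_*>\frac12$. If the penalty is mild, failure remains possible however large the reward is.

For the next result, let $\tau$ be the time given by Lemma A.1. It depends only on the data and the policy, and at time $\tau$ the rumor is over while the truth is still negligible. Let $\psi>0$ be the principal eigenfunction of $f\mapsto B(s_\tau f)$. Let $\nu$ be the probability measure with density proportional to $s_\tau\psi^3/\beta_{\mathbf S}$, and define
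$$\Theta=-\nu\big(u_{\mathbf S}(\tau)\big)/\lambda .$$
This is the net share of the reward that an uninformed agent expects, averaged over the network.

**Theorem 3.3 (Three limiting values).** Fix $\kappa>8$, put $\theta_\pm=\frac12\big(1\pm\sqrt{1-8/\kappa}\big)$, and assume $\pi_*>\theta_+$. Let $\lambda_{\mathbf K}\to\infty$ with $\lambda_{\mathbf I}=1-\kappa/\lambda_{\mathbf K}$. Uniformly over late and long $(\varepsilon,T)$, every equilibrium is of one of three kinds:

- $\Theta=o(1)$ and $\mathcal K\le C_\lambda\varepsilon$;
- $\Theta=\theta_-+o(1)$ and $\mathcal K\ge c$;
- $\Theta=\theta_++o(1)$ and $\mathcal K\ge c$.

For large $\lambda_{\mathbf K}$, all three kinds occur.

*Idea of the proofs.* Follow the rumor backward in time from $\tau$, and the truth forward. Let $m$ be the amplitude of either wave along $\psi$, and $y$ its cumulative size. To leading order, both waves obey the same equation
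$$\frac{dm}{dy}=\Delta-y+Dm,\qquad m(0)=0 .$$
Here $\Delta$ is the distance from criticality at time $\tau$, and $D$ is what an uninformed agent has at stake in a meeting. The solution is
$$m=D^{-1}\big[y+(\Delta-D^{-1})(e^{Dy}-1)\big],$$
so the wave can be macroscopic only if $\Delta\ge1/D$.

The stake is $\lambda\Theta$ for the rumor and $\lambda(1-\Theta)$ for the truth. The two distances add up to about $\delta$. Success therefore requires
$$\delta\ \ge\ \frac1{\lambda\Theta}+\frac1{\lambda(1-\Theta)}\ \ge\ \frac4\lambda ,$$
that is, $\lambda_{\mathbf K}(1-\lambda_{\mathbf I})\ge8$. The network enters both waves through the same measure $\nu$, which is why it cancels. The Appendix proves this reduction and constructs the equilibria.

## IV. Example

**Example: Constant Graphon.** Take $w\equiv1$ and the coefficients of the youngest group in [2]: $\beta_{\mathbf S}=0.4$, $\beta_{\mathbf K}=0.5$, $\beta_{\mathbf I}=0.75$ and $\mu=0.1$. Keep the benchmark value $\lambda_{\mathbf I}=0.25$ of [2]. Let $\bar p(\mathbf S)=0.97$, $\bar p(\mathbf I)=0.03$ and $\bar A\ge1.4$. Then $r(s)=4s$, $a=0.625$ and $\pi_*>\frac12$.

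This penalty is not small, but the game still has two different outcomes for all large $\lambda_{\mathbf K}$ and all late and long $(\varepsilon,T)$:

| Equilibrium | Reach of the truth | Fraction reached by the rumor |
|---|---|---|
| Correction expected | at least $c$ | $0.6+o(1)$ |
| Correction not expected | $O(\varepsilon)$ | more than $0.76-o(1)$ |

Here $o(1)$ refers to $\lambda_{\mathbf K}\to\infty$. Both rows are proved in Part F of the Appendix.

## V. Conclusions and Future Work

**Conclusions.** Under Assumption 3.1, a mild penalty and a reward act on a late correction through their product, with a threshold that does not depend on the network. Above the threshold, the success of the correction depends on whether the population expects it. A comparison of policies in this regime must therefore specify how the equilibrium is selected.

**Future Work.** Our threshold is asymptotic in the penalty, and $\varepsilon$ must be small in terms of the policy. We do not treat seeds of fixed size, unequal forgetting rates, or a return from $\mathbf R$ to $\mathbf S$. Theorem 3.3 determines the limiting values but not the exact number of equilibria. It would also be useful to know which equilibrium a learning procedure selects.

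## Appendix: Detailed Proofs of Theorems 3.2 and 3.3

We use a large scale parameter $N\ge\lambda$ and put $\xi=N^{-5}$. Unless stated otherwise, $c$, $C$, $O(\cdot)$ and $\asymp$ depend only on the data in Assumption 3.1 and not on the policy. Constants $C_N$ may also depend on $N$. We take $\varepsilon\le\frac12$ so small that $a\,r(s_0)\ge1+c$.

### A. Tilted solutions

The existence proofs modify the beliefs of uninformed agents, so we prove our estimates for a class larger than the equilibria. Let $\Pi$ be the projection onto $[0,\bar A]$ and $F_e=\beta_{\mathbf S}Z_e$. A *tilted solution* is a solution of (1)–(3) in which the population uses
$$\begin{aligned}
\alpha_{\mathbf S}&=\Pi\big(1+F_{\mathbf K}(v-u_{\mathbf K})+F_{\mathbf I}(v-u_{\mathbf I})\big),\\
\alpha_{\mathbf K}&=\Pi\big(1+\chi\beta_{\mathbf K}Z_{\mathbf I}(u_{\mathbf K}-u_{\mathbf I})\big),\\
\alpha_{\mathbf I}&=\Pi\big(a+\tfrac12\beta_{\mathbf I}Z_{\mathbf K}(u_{\mathbf I}-u_{\mathbf K})\big).
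\end{aligned}\tag{4}$$
Here $\chi(t)\in[0,1]$. The belief $v$ is either *blended*, $v=(1-\sigma)u_{\mathbf S}-\sigma\lambda/2$ with a constant $\sigma\in[0,1]$, or *truncated*, $v=\max(u_{\mathbf S},-\gamma)$ with $\gamma>0$. Equilibria are the case $v=u_{\mathbf S}$, $\chi\equiv1$.

Put $n_{\mathbf K}=\int k\,dx$, $n_{\mathbf I}=\int i\,dx$, $n=n_{\mathbf K}+n_{\mathbf I}$, $z_{\mathbf K}=Bk$ and $z_{\mathbf I}=aBi$. Mass enters $\mathbf R$ at rate $n$, so
$$\int_0^Tn\,dt\le1,\qquad s\ge c,\qquad z_e(x)\asymp n_e,\qquad|\dot n_e|\le Cn_e .\tag{5}$$

Under any control, the expected total time in $\mathbf K$ or $\mathbf I$ is at most $1$. An agent enters $\mathbf K$ at rate at most $Cn_{\mathbf K}$, and she stays in $\mathbf S$ throughout with probability at least $c$. The natural control costs at most $\delta^2$. Together with (3), these facts give
$$-\lambda\le u_e,v\le\delta^2,\qquad v\ge-(1-c)\lambda,\qquad u_{\mathbf S}\ge-C\lambda\mathcal K,\qquad|\dot v|\le CNn .\tag{6}$$

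By (4) and (6),
$$|F_{\mathbf K}-z_{\mathbf K}|\le CNn_{\mathbf I}z_{\mathbf K},\qquad|F_{\mathbf I}-z_{\mathbf I}|\le CNn_{\mathbf K}z_{\mathbf I},\qquad|\alpha_{\mathbf S}F_e-z_e|\le CNn\,z_e .\tag{7}$$
With $a_{\mathbf K}=1$ and $a_{\mathbf I}=a$, equation (2) gives
$$\dot z_e=a_eB(s\,\alpha_{\mathbf S}F_e)-z_e+O(n_{\mathbf K}n_{\mathbf I}).\tag{8}$$

By Jentzsch's theorem [10], an integral operator with a kernel bounded above and below has a simple principal eigenvalue with a positive eigenfunction. For $f\mapsto B(sf)$ with $c\le s\le1$, call this eigenfunction $\psi$. By symmetry of $w$, the functional $\ell(f)\propto\int fs\psi/\beta_{\mathbf S}\,dx$ satisfies $\ell(B(sf))=r(s)\ell(f)$. We normalize so that $\ell(\psi)=\ell(\psi^2)=1$. Then $r(s)$, $\psi$ and the density of $\ell$ lie in $[c,C]$.

### B. Separation of the two waves

**Lemma A.1.** There are $\tau\ge20\log N$ and $\varepsilon_0>0$, depending only on $N$ and the data, such that every tilted solution with $\varepsilon\le\varepsilon_0$ and $T\ge2\tau$ satisfies
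$$\sup_{[0,2\tau]}n_{\mathbf K}+\int_0^{2\tau}n_{\mathbf K}\le\xi,\qquad\sup_{[\tau/2,T]}n_{\mathbf I}+\int_{\tau/2}^Tn_{\mathbf I}\le\xi,\qquad a\,r(s_\tau)\le1+\xi .$$

*Proof.* We choose a small $\zeta>0$, then a large $\tau\ge1/\zeta$, then $\varepsilon_0$. Since $n_{\mathbf K}\le\varepsilon e^{Ct}$, the last choice gives the first bound and also $n_{\mathbf K}\le1/\tau$ on $[0,2\tau]$.

By (5), there is $t_0\in[\tau/4,\tau/2]$ with $n_{\mathbf I}(t_0)\le4/\tau$. Let $\ell$ belong to $s_{t_0}$, and put $R=a\,r(s_{t_0})$ and $m=\ell(z_{\mathbf I})$. For $t\le t_0$ we have $s\ge s_{t_0}$, so (7) and (8) give
$$\dot m/m\ge R-1-CN(m+1/\tau).$$
If $R-1\ge2CN/\tau$, then $m(0)\ge c$ implies $m\ge c(R-1)/N$ on $[0,t_0]$. Since $m(t_0)\le C/\tau$, we get $R\le1+CN/\tau$ in either case. This proves the third bound for large $\tau$, because $s$ decreases.

Now let $t\ge t_0$ and $y=\int_{t_0}^tm\le C$. As long as $m\le\zeta$, (5) and (7) give $\log(s_{t_0}/s)\ge cy-CN\zeta$. Hence
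$$\dot m/m\le\zeta'-cy+CNn_{\mathbf K},\qquad\zeta'=CN\zeta .$$
Put $E=e^{CN}$ and $\tilde m=m\exp(-CN\int_{t_0}^tn_{\mathbf K})\in[m/E,m]$. Then
$$\dot{\tilde m}\le m(\zeta'-cy)_+-E^{-1}m(cy-\zeta')_+ .$$
Integrating with $dy=m\,dt$ yields
$$m+\frac{(cy-\zeta')_+^2}{2c}\le E\Big(m(t_0)+\frac{\zeta'^2}{2c}\Big).$$
For small $\zeta$ and large $\tau$, the right side is at most $\zeta/2$. So $m$ never reaches $\zeta$, and $y\le C(N\zeta+\sqrt\zeta)$ up to time $T$. This gives the second bound. ∎

From now on $\varepsilon\le\varepsilon_0$ and $T\ge2\tau$, and we decrease $\varepsilon_0$ when needed. The objects $r,\psi,\ell$ belong to $s_\tau$. Note that $\nu(f)=\ell(\psi^2f)$.

**Lemma A.2.** Every tilted solution has the following properties.

- (a) $u_{\mathbf I}\ge-CN^{-4}$ on $[0,\tau]$, and $u_{\mathbf K}=-\lambda(1-e^{t-T})+O(N^{-4})$ on $[\tau,T]$.
- (b) Let $\mathcal G=\int_\tau^Tn_{\mathbf K}(1-e^{t-T})\,dt\le\mathcal K$. For all $x$ and all $t\le\tau$,
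$$c\lambda\mathcal G-1\le-u_{\mathbf S}(t,x)\le C\lambda(\mathcal G+\xi).$$
- (c) If $r\le1-1/N$, then $\mathcal K\le C_N\varepsilon$.

*Proof.* (a) An agent in $\mathbf I$ at time $t\le\tau$ reaches $\mathbf K$ with probability at most $C\xi+e^{-\tau}$. An agent in $\mathbf K$ at time $t\ge\tau$ earns at most $\lambda(1-e^{t-T})$. Under the natural control she is converted with probability $O(\xi)$.

(b) Under any control, $\mathbf K$ is entered at time $t'$ at rate at most $Cn_{\mathbf K}$, and the visit has expected length at most $1-e^{t'-T}$. This gives the upper bound. Under the natural control, the agent is still in $\mathbf S$ at $t'\ge\tau$ with probability at least $c$. She then enters $\mathbf K$ at rate at least $cn_{\mathbf K}$, by (7), and stays for an expected time at least $c(1-e^{t'-T})$. Her other costs are at most $1$.

(c) For $t\ge\tau$ and $m=\ell(z_{\mathbf K})$, (7) and (8) give $\dot m/m\le-1/N+CN(m+\xi)$. Since $m(\tau)\le C\xi$, the function $m$ decays at rate at least $1/(2N)$. On $[0,\tau]$ we use $n_{\mathbf K}\le\varepsilon e^{C\tau}$. ∎

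### C. Reduction to a scalar equation

We treat both waves together, with the following notation.

| Wave $e$ | Sign $\varsigma$ | Outward times | $R_e$ | Stake $D$ | $\theta_e$ |
|---|---|---|---|---|---|
| $\mathbf I$ | $-1$ | from $\tau$ down to $0$ | $ar$ | $u_{\mathbf I}-v$ | $-\nu(v(\tau))/N$ |
| $\mathbf K$ | $+1$ | from $\tau$ up to $T$ | $r$ | $v-u_{\mathbf K}$ | $\lambda/N-\theta_{\mathbf I}$ |

Put $\Delta_e=\varsigma(R_e-1)$, so that $\Delta_{\mathbf I}+\Delta_{\mathbf K}=\delta r$. For a fixed wave we drop the index and write
$$z=z_e,\qquad m=\ell(z)>0,\qquad y=\Big|\int_\tau^tm\Big|,\qquad H=\Big|\int_\tau^t\alpha_{\mathbf S}z\Big|\le Cy .$$
Let $G=\varsigma\dot m/m$. At outward times, $dm/dy=G$.

At those times the other wave is negligible by Lemma A.1. So (4), (7) and (8) give $\log(s/s_\tau)=-\varsigma H+O(N^{-4})$ and
$$\alpha_{\mathbf S}=\Pi(1+\varsigma zD)+O(N^{-3}),\qquad
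G=\varsigma\Big(R\,\frac{\ell(\alpha_{\mathbf S}e^{-\varsigma H}z)}{m}-1\Big)+O(N^{-4}).\tag{9}$$
Set $\vartheta=0$ for the rumor and $\vartheta=(\lambda/N)e^{t-T}$ for the truth. By (6) and Lemma A.2(a),
$$\nu(D)/N=\theta-\vartheta+O(y+1/N).\tag{10}$$

**Lemma A.3.** There is a function $\omega(\rho)$, tending to $0$ as $\rho\to0$, with the following property. Let $\rho$ be small and $N$ large in terms of $\rho$. If $y\le\rho$ and $Nm\le\rho$ between $\tau$ and an outward time $t$, then at time $t$
$$G=\Delta+R\big[(\theta-\vartheta)Nm-y\big]+O(\omega)(Nm+y)+O(N^{-3}).\tag{11}$$

*Proof.* We first show that $z$ is close to $m\psi$. Let $L=\frac14\log(1/\rho)$, and let $J=[0,\tau]$ for the rumor and $J=[\tau/2,T]$ for the truth. On $J$, (8) gives $\dot m\ge-2m$. Hence $Nm\le\sqrt\rho$ on $[t-L,t]\cap J$.

The window $[t-L,t]$ lies inside $J$. For the truth this holds because $\tau\ge20\log N$, and for the rumor because $m(0)\ge c$. On the window, $\alpha_{\mathbf S}F_e/z$ and $s/s_\tau$ are both $1+O(\sqrt\rho)$. So $f=z/\psi$ satisfies
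$$\dot f=RPf-f+O(\sqrt\rho)\,m,\qquad Pf=\frac{B(s_\tau\psi f)}{r\psi}.$$
The Markov operator $P$ has a kernel bounded below. Therefore $e^{t'R(P-1)}$ contracts oscillations by a factor $e^{-ct'}$. Also $\dot m/m=R-1+O(\sqrt\rho)$ on the window, and $L\sqrt\rho\le1$. Duhamel's formula gives
$$\operatorname{osc}f(t)\le C\omega\,m(t),\qquad\omega:=e^{-cL}+\sqrt\rho .$$
Since $m=\ell(\psi f)$ is an average of $f$, we obtain $z=m\psi(1+O(\omega))$.

The same holds at every time between $\tau$ and $t$, so $H=y\psi(1+O(\omega))$. For small $\rho$ the projection in (9) is inactive, and
$$\alpha_{\mathbf S}e^{-\varsigma H}=1+\varsigma\psi\,(mD-y)+O(\omega)(Nm+y)+O(N^{-3}).$$
Substituting this in (9), and using $\ell(\psi^2)=1$ and (10), gives (11). ∎

### D. Trapping and escape

In this part we consider sequences of tilted solutions with $N\to\infty$. Constants may depend on the sequence.

**Lemma A.4 (Trapping).** Suppose that for one of the waves $N\Delta\to d\in\mathbb R$ and $\theta\to\theta_\infty$, with $d\theta_\infty<1$. Then $y=O(1/N)$ and $m=O(N^{-2})$ at all outward times.

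*Proof.* We have $R\to1$, and $\theta_\infty\ge0$ by (6). Choose $d'>\max(d,0)$, $\theta'>\theta_\infty$ and $b<1$ with $d'\theta'<b$. Put $M=N^2m$ and $Y=Ny$. For small $\rho$, and while Lemma A.3 applies, $\vartheta\ge0$ gives
$$dM/dY\le Q:=d'-bY+\theta'M .$$
Thus $dQ/dY\le\theta'Q-b$. By Lemma A.1, $M(0)=o(1)$, so $Q(0)=d'+o(1)<b/\theta'$. It follows that $Q\le Q(0)-cY$, and
$$0<M\le M(0)+Q(0)Y-cY^2/2 .$$
Hence $Y$ and $M$ are bounded, and the conditions of Lemma A.3 never fail. ∎

For the truth wave, (5) gives $m(\tau)\ge c\varepsilon e^{-C\tau}$. We can therefore fix $C_N$ so that $T\ge C_N\log(1/\varepsilon)$ implies
$$T\ge2\tau+3N+2N\log(1/m(\tau)).\tag{12}$$
Write $\Theta_v=-\nu(v(\tau))/\lambda$.

**Lemma A.5 (Escape).** Suppose that the beliefs are blended, $N=\lambda$, (12) holds, and $\liminf\Theta_v>0$. Then:

- (a) $\limsup N\Delta_{\mathbf I}\theta_{\mathbf I}\le1$.
- (b) If $\liminf N\Delta_{\mathbf K}\theta_{\mathbf K}>1$, then $-u_{\mathbf S}(\tau,x)\ge(\pi_*-o(1))\lambda$ uniformly in $x$.

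*Proof.* Lemma A.2(b) gives $-v(t,x)\ge c\lambda\Theta_v-2$ for all $t\le\tau$. With (6) and Lemma A.2(a), we obtain $\theta_e\ge c$ and
$$D\ge cN\quad\text{at all outward times }t\le T-N,\text{ for both waves.}\tag{13}$$
Suppose that one of the waves has $\liminf N\Delta\theta>1$. For (a), we argue by contradiction along a subsequence. The durations found below, together with (12), show that all times considered are at most $T-N$. In particular $\vartheta=o(1)$.

*Step 1: growth up to $Nm=\rho$.* Choose $c_1>0$ so that $\theta'=\theta-c_1\in(0,1]$ satisfies $N\Delta\theta'\ge1+c_1$. Put $Q=\theta'Nm-y$, which is positive at $\tau$. Fix a small $\rho$. While $Q\ge0$ and $Nm\le\rho$, we have $y\le Nm\le\rho$, and (11) gives
$$G\ge\Delta-O(N^{-3})+c_2Nm\ge\frac1{2N}+c_2Nm .$$
The first inequality implies $dQ/dy=\theta'NG-1>0$, so $Q$ stays positive. The second shows that $Nm$ reaches $\rho$ with $y=O(N^{-1}\log N)$, after a time at most $2N\log(1/m(\tau))$. For the rumor this happens before time $0$ is reached, since $m(0)\ge c$.

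*Step 2: growth up to $m=N^{-1/2}$.* When $Nm\ge\rho$, (9) and (13) give $\varsigma(\alpha_{\mathbf S}-1)\ge c_3>0$. Since $\Delta>0$, (9) then shows that, for a small constant $c_4>0$,
$$G\ge c_3/2\quad\text{whenever }Nm\ge\rho\text{ and }\sup_xH\le c_4 .\tag{14}$$
So $m$ reaches $N^{-1/2}$ at a time $t_1$, after a further $O(\log N)$ units of time, and $y(t_1)=o(1)$. Whenever $m\ge N^{-1/2}$, the projection in (4) saturates. Then $\alpha_{\mathbf S}=0$ for the rumor and $\alpha_{\mathbf S}=\bar A$ for the truth.

*Step 3: the rumor.* Going backward from $t_1$, the function $H$ stays equal to $H(t_1)=o(1)$ as long as $m\ge N^{-1/2}$. By (14), $m$ keeps increasing in this direction, so this remains true down to time $0$. Therefore $s_0=(1+o(1))s_\tau$, and $a\,r(s_0)\le1+o(1)$. This contradicts Assumption 3.1(iii) and proves (a).

*Step 4: the truth.* Let $t_2$ be the first time after $t_1$ at which $m$ returns to $N^{-1/2}$. By (5), $t_2-t_1\le C\sqrt N$. Put
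$$\hat H=H(t_2)-H(t_1)=\bar A\int_{t_1}^{t_2}z\,dt,\qquad h=\sup_x\hat H .$$
By (14), $h\ge c_4/2$. The bounds on the kernel give $\hat H\ge h/q$ everywhere.

Multiply the second identity in (9) by $m$ and integrate over $[t_1,t_2]$. Since $\dot H=\alpha_{\mathbf S}z$, $r\ge1$ and $H(t_1)=o(1)$, we get
$$\frac{\ell(\hat H)}{\bar A}\ge\ell(1-e^{-\hat H})-o(1)\ge\frac{1-e^{-h}}{h}\,\ell(\hat H)-o(1).$$
The last step uses concavity. As $\ell(\hat H)\ge c$, it follows that $h\ge h_*-o(1)$.

Now let an agent who is uninformed at $\tau$ use the rate $\bar A$ while she is in $\mathbf S$ during $[t_1,t_2]$, and the natural control otherwise. Her effort and penalty cost $O(\sqrt N)$. She enters $\mathbf K$ by time $t_2$ with probability at least $1-e^{-h/q}-o(1)\ge\pi_*-o(1)$. By Lemma A.2(a), she then earns $(1-o(1))\lambda$. This proves (b). ∎

**Proposition A.6.**

- (a) For a sequence of equilibria with $N\to\infty$, $N\delta$ bounded and $r>1-1/N$, we have $\liminf\lambda\delta\,\Theta(1-\Theta)\ge1$.
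- (b) Under the hypotheses of Lemma A.5, if $\liminf\lambda\delta\,\Theta_v(1-\Theta_v)>1$, then $\liminf\Theta\ge\pi_*$.

*Proof.* (a) We have $\Delta_{\mathbf I}\ge-\xi$, $\Delta_{\mathbf K}\ge-1/N$ and $\Delta_{\mathbf I}+\Delta_{\mathbf K}=O(1/N)$. Along any subsequence we may therefore assume that $N\Delta_e\to d_e$ and $\theta_e\to\bar\theta_e\ge0$. Then $r\to1$ and $N\delta\to d_{\mathbf I}+d_{\mathbf K}$.

The rumor wave has $m(0)\ge c$, so Lemma A.4 gives $d_{\mathbf I}\bar\theta_{\mathbf I}\ge1$. In particular $\bar\theta_{\mathbf I}>0$, and Lemma A.2(b) gives $\mathcal G\ge c$. So the truth wave has $y(T)\ge c$, and Lemma A.4 gives $d_{\mathbf K}\bar\theta_{\mathbf K}\ge1$. Finally,
$$\lambda\delta\,\Theta(1-\Theta)=\frac{N\delta}{1/\theta_{\mathbf I}+1/\theta_{\mathbf K}}\longrightarrow\frac{d_{\mathbf I}+d_{\mathbf K}}{1/\bar\theta_{\mathbf I}+1/\bar\theta_{\mathbf K}}\ge1 .$$

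(b) Here $\theta_{\mathbf I}=\Theta_v$ and $\theta_{\mathbf K}=1-\Theta_v$. By Lemma A.5(a),
$$\lambda(\delta-\Delta_{\mathbf I})(1-\Theta_v)\ge1+\frac{\lambda\delta\,\Theta_v(1-\Theta_v)-1-o(1)}{\Theta_v}\ge1+c .$$
Since $\Delta_{\mathbf K}=(\delta-\Delta_{\mathbf I})/(1-\delta)\ge\delta-\Delta_{\mathbf I}$, Lemma A.5(b) applies. ∎

### E. Fixed points and proofs of the theorems

We follow the Schauder scheme of [2], [3], with a cutoff in place of their smallness condition. Let $\mathcal C$ be the set of pairs $(u,p)\in C([0,T];L^1([0,1];\mathbb R^8))$ such that:

- $-\lambda\le u_e\le1$;
- $p$ takes values in the probability vectors, with $s\ge s_0e^{-\bar A^2b_+T}$;
- $u$ and $p$ are Lipschitz in $t$ with a fixed large constant.

This set is closed, bounded and convex. Given $(u,p)\in\mathcal C$, put
$$\chi=\min\big\{1,\ (\bar\beta^2(\lambda+1)^2n_{\mathbf K}n_{\mathbf I})^{-1}\big\}.$$
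At each time, solve (1) for $Z$, using the last two controls in (4). The composition $Z_{\mathbf K}\mapsto Z_{\mathbf I}\mapsto Z_{\mathbf K}$ is a $\frac12$-contraction in the supremum norm. So $Z(t)$ is unique and is a Lipschitz function of $(u(t),p(t))\in L^1$.

Next let $\hat u$ solve (3) for this $Z$, and form a belief $v$ from $\hat u_{\mathbf S}$. Let $\hat p$ solve (2) for this $Z$, with the controls (4) computed from $(Z,\hat u,v,\chi)$. The bounds on $(\hat u,\hat p)$ do not involve the Lipschitz constant of $\mathcal C$, so $(\hat u,\hat p)\in\mathcal C$ when that constant is large. Three choices of belief define three maps of $\mathcal C$ into itself:

- $\Phi$ uses $v=\hat u_{\mathbf S}$.
- $\Phi_-$ uses $v=\max(\hat u_{\mathbf S},-\gamma)$.
- $\Phi_+$ uses the blended belief, with $\sigma=1$ if $\Theta(u,p)\le\frac12-\gamma'$, $\sigma=0$ if $\Theta(u,p)\ge\frac12$, and $\sigma$ linear in between.

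The functional $\Theta$ is continuous on $\mathcal C$, because the principal eigenvalue is simple and isolated. By Grönwall's inequality, $(\hat u,\hat p)$ depends continuously on $(Z,\chi,\sigma)$, with $Z$ in $C([0,T];L^1)$. These triples form a relatively compact set, by the compactness of $W$ and the Arzelà–Ascoli theorem. Hence all three maps are continuous and compact, and each has a fixed point.

At a fixed point, $Z(t,x)$ is defined for every $x$, and we define $(u,p)$ for every $x$ from it. The result is a tilted solution. Lemma A.1 gives $n_{\mathbf K}n_{\mathbf I}\le\xi$ at all times, so $\chi\equiv1$ for large $N$. A fixed point with $v=u_{\mathbf S}$ is therefore a Nash equilibrium.

*Proof of Theorem 3.2(i).* Suppose that the claim fails for a sequence of policies with $\delta\to0$ and $\lambda\delta\le4-\eta/2$. Choose $N\ge\lambda$ with $N\to\infty$ and $N\delta\le4$.

The bound $\mathcal K\le C_N\varepsilon$ is trivial if $\varepsilon>\varepsilon_0$. It follows from (5) if $T<2\tau$, and from Lemma A.2(c) if $r\le1-1/N$. So each policy has an equilibrium with $\varepsilon\le\varepsilon_0$, $T\ge2\tau$ and $r>1-1/N$. Proposition A.6(a) and $\Theta(1-\Theta)\le\frac14$ give $\liminf\lambda\delta\ge4$, a contradiction. ∎

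*Proof of Theorem 3.2(ii).* Take $N=\lambda$, and choose $\gamma'\in(0,\frac12)$ with $(4+\eta/2)(\frac14-\gamma'^2)>1$. We claim that for large $\lambda$ every fixed point of $\Phi_+$ has $\Theta>\frac12$.

Otherwise there is a sequence of fixed points with $\lambda\to\infty$ and $\Theta\le\frac12$. By the choice of $\sigma$,
$$\Theta_v=(1-\sigma)\Theta+\sigma/2\in[\tfrac12-\gamma',\tfrac12].$$
Proposition A.6(b) then gives $\liminf\Theta\ge\pi_*>\frac12$, a contradiction.

Thus $\sigma=0$ at every fixed point, and the fixed point is an equilibrium. Lemma A.2(b) gives $\mathcal K\ge c\Theta-\xi$, which is bounded below. ∎

*Proof of Theorem 3.2(iii).* Take $N\ge\lambda$ large and consider a fixed point of $\Phi_-$. On $[0,\tau]$ we have $D\le\delta^2+\gamma$, so (9) gives
$$\alpha_{\mathbf S}\ge\alpha_-:=1-b_+(\delta^2+\gamma)-O(N^{-3}).$$
We may assume $\alpha_-\ge\frac12$. Integrating (2) gives
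$$\int_0^\tau z_{\mathbf I}\,dt=aB(i_0+s_0-s_\tau)+O(\xi).$$
Put $g=\log(s_0/s_\tau)\in[0,C]$. Then $g\ge\alpha_-\int_0^\tau z_{\mathbf I}\,dt-O(N^{-4})$ and $s_0-s_\tau\ge s_\tau g$. Applying $\ell$, we obtain
$$\ell(g)\ge a\alpha_-\big(r\,\ell(g)+c\big)-O(N^{-4}).$$
Hence $a\alpha_-r\le1-c$, with $c$ independent of $\delta$, $\gamma$ and $N$.

If $\delta$ and $\gamma$ are below a small constant and $N$ is large, this gives $r\le1-1/N$. Lemma A.2(c) then gives $\mathcal K\le C_N\varepsilon$. By (6), $u_{\mathbf S}>-\gamma$ for small $\varepsilon$. The truncation is inactive, so the fixed point is an equilibrium. ∎

*Proof of Theorem 3.3.* Take $N=\lambda$, and decrease $\varepsilon_0$ so that Lemma A.2(c) gives $\mathcal K<N^{-2}$. Note that $\lambda\delta=\kappa/2$.

An equilibrium with $r\le1-1/N$ has $\mathcal K\le C_N\varepsilon$, and $\Theta=o(1)$ by (6). For the other equilibria, Proposition A.6(a) places every limit point of $\Theta$ in $[\theta_-,\theta_+]$. A limit point in $(\theta_-,\theta_+)$ would be at least $\pi_*>\theta_+$ by Proposition A.6(b), which is impossible. So $\Theta=\theta_\pm+o(1)$, and $\mathcal K\ge c$ by Lemma A.2(b). This proves the classification.

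The fixed points of $\Phi_-$ are of the first kind. Those of $\Phi_+$ have $\Theta>\frac12$, so they are of the third kind.

For the second kind we use the three-solution argument of Amann [11]. A continuous compact map of a closed, bounded, convex set into itself has a fixed point index on each relatively open subset whose boundary contains no fixed point. This index depends only on the map on the closure of the subset. It equals $1$ on the whole set, and it is additive over disjoint open subsets that together contain all the fixed points.

Consider the disjoint open subsets of $\mathcal C$
$$O_-=\{\mathcal K<N^{-2}\},\qquad O_+=\{\mathcal K>N^{-2},\ \Theta>\tfrac12\}.$$
On $\overline{O}_+$ we have $\sigma=0$, so $\Phi_+=\Phi$. On $\overline{O}_-$ we have $\hat u_{\mathbf S}\ge-C\lambda\mathcal K>-\gamma$, so $\Phi_-=\Phi$. All fixed points of $\Phi_\pm$ lie in $O_\pm$. Hence $\Phi$ has no fixed point on the boundary of either set, and it has index $1$ on each.

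Its total index is $1$, so it has a fixed point outside $O_-\cup O_+$. This equilibrium has $\mathcal K\ge N^{-2}$, so it is not of the first kind. Therefore $\mathcal K\ge c$, and then $\Theta\le\frac12$. It is of the second kind. ∎

### F. The example

Take $N=\lambda\to\infty$ and $\varepsilon_0=o(1)$. Since $w\equiv1$, the fixed points do not depend on $x$. By Lemma A.1, the rumor reaches a fraction $1-s_\tau+o(1)$.

The equilibrium of Theorem 3.2(ii) has $\Theta>\frac12$. Lemmas A.1 and A.5(a) give $\Delta_{\mathbf I}\to0$, so $s_\tau\to1/2.5=0.4$. This is the first row of the table.

For the second row, take a fixed point of $\Phi_-$ with $\gamma=0.001$. On $[0,\tau]$ we have $z_{\mathbf I}=2.5\,i$, and $|D|\le0.142$ by (6) and Lemma A.2(a). So $|\alpha_{\mathbf S}-1|\le0.355\,i+o(1)$, and $\alpha_{\mathbf S}F_{\mathbf I}\le3.39\,i$. Hence $i+s-(\log s)/3.39$ never exceeds its initial value by more than $o(1)$. This gives
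$$i\le1-\frac{1+\log(3.39\cdot0.97)}{3.39}+o(1)<0.36 .$$
Therefore $\alpha_{\mathbf S}F_{\mathbf I}\ge2.18\,i$. Since $\int_0^\tau i\,dt=1-s_\tau+o(1)$, we get
$$\log(0.97/s_\tau)\ge2.18\,(1-s_\tau)-o(1).$$
The convex function $\log(0.97/s)-2.18(1-s)$ is negative at $s=0.24$ and at $s=0.97$, and hence on the interval between them. So $s_\tau<0.24$ and $r<0.96$. As in the proof of Theorem 3.2(iii), the fixed point is an equilibrium with $\mathcal K\le C_N\varepsilon$. ∎
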